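# How fast can the gradient of a biconjugate move? Sharp limits on the velocity of $t\mapsto\nabla(\phi+th)^{**}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\phi$ be convex on $\mathbb R^d$ and let $h\in C_c^2(\mathbb R^d)$. Salim (2025) showed that, at a point $x$ where $\phi$ has a positive definite Hessian, the trajectory $t\mapsto\nabla(\phi+th)^{**}(x)$ has constant velocity for a short time. We ask how much control on the velocity survives afterwards.

Take $d\ge2$ and $\phi=|x|^2/2$. For any nondecreasing superquadratic function $\Psi$, we construct a smooth compactly supported $h$ such that $\Psi(\text{speed})$ has infinite integral along every trajectory issued from a cube. We also construct $h\in C_c^2$ for which the pushforward of the uniform measure on the cube travels an infinite $p$-Wasserstein length in finite time, for every $p>2$.

The exponent $2$ is exact: for every convex $\phi$ and every continuous compactly supported $h$, the velocity is locally square integrable in space and time. If $h\ge0$, the total kinetic energy over $t\ge0$ is at most $\int h\,d\Delta\phi$. If $\phi$ is strictly convex, equality holds for a Baire generic continuous $h\ge0$ vanishing outside a given bounded open set.

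## 1 Introduction

### 1.1 Mathematical context

By the theorem of Brenier (1991), optimal maps for the quadratic cost are gradients of convex functions. Varying such a map is delicate, because $\phi+th$ need not be convex when $\phi$ is. Gangbo (1994) dealt with this difficulty through the Fenchel transform ${}^*$. Salim (2025) applies the transform twice and considers

$$F(x,t):=\nabla(\phi+th)^{**}(x),\qquad \nu_t:=F(\cdot,t)\#\mu, \tag{1}$$

with the aim of computing a velocity field for the measures $\nu_t$ at $t=0$.

Proposition 1 of that paper reads as follows. If $h\in C_c^2$, and if the convex function $\phi$ is twice differentiable at $x$ with positive definite Hessian, then there is $t_x>0$ such that

$$F(x,t)=\nabla\phi(x)+t\nabla h(x)\qquad\text{for }|t|<t_x. \tag{2}$$

So the speed is at most $\|\nabla h\|_\infty$ until time $t_x$. To describe the curve $\nu_t$ on a given time interval, one needs a substitute for this bound beyond $t_x$.

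The best general substitute that we know of comes from the stability of gradients of convex functions. If two convex functions with bounded gradients are uniformly $\delta$-close, their gradients are locally $O(\sqrt\delta)$-close in $L^1$ (Chazal, Cohen-Steiner and Mérigot, 2007, Theorem III.5). An $L^2$ version is used by Mérigot, Delalande and Chazal (2020). Hence $t\mapsto F(\cdot,t)$ is Hölder continuous with exponent $1/2$. This does not say whether the curve has a velocity, or even a finite length.

### 1.2 Physical context

In dimension one, (1) describes sticky particles (Brenier and Grenier, 1998). On a bounded interval, the map $f'\mapsto(f^{**})'$ is a contraction in every $L^p$, including $L^\infty$ (Natile and Savaré, 2009, Theorem 3.1). There the speed limit $\|h'\|_\infty$ holds at all times.

In higher dimension and for $\phi=|x|^2/2$, the map $F$ is the convex hull construction of the adhesion model in cosmology, with initial velocity $\nabla h$ (Vergassola, Dubrulle, Frisch and Noullez, 1994). Bernardeau and Valageas (2010) describe how its mass clusters merge and fragment. Liu and Pego (2025) study the associated Monge–Ampère measures and derive a continuity equation for a viscous regularization. We are not aware of earlier sharp integrability results for $\partial_tF$ when $d\ge2$.

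### 1.3 Contribution

Our main result is a family of examples, in every dimension $d\ge2$ and with $\phi=|x|^2/2$.

- For smooth $h$, no integrability of the speed beyond $L^2$ in time can be guaranteed. The failure occurs along all trajectories from a cube at once, and also for the $W_2$ speed of $\nu_t$.
- For $h\in C_c^2$, the class used in (2), the curve $\nu_t$ can have infinite $W_p$ length for all $p>2$.

We match the examples with an $L^2$ bound that holds for all convex $\phi$ and all continuous compactly supported $h$. It gives $\nu_t$ a velocity field at almost every time, provided $\mu$ has bounded density and compact support.

For $h\ge0$ the bound takes the global form $\int_0^\infty\!\int|\partial_tF|^2\le\int h\,d\Delta\phi$. A second construction shows that, for strictly convex $\phi$, this is generically an equality. So its right-hand side cannot be lowered at any $h$ by a bound that is continuous in the uniform norm.

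### 1.4 Outline

Section 2 contains the three propositions and their proofs. Section 3 explains the mechanisms informally, and Section 4 lists what remains open.

## 2 Main mathematical results

Throughout, $\phi:\mathbb R^d\to\mathbb R$ is convex and $h$ is continuous with compact support. The function $u_t:=(\phi+th)^{**}$ is the largest convex function below $\phi+th$ (Rockafellar, 1970, Section 12). We write $F(x,t)=\nabla u_t(x)$ wherever the gradient exists. The Laplacian $\Delta u$ of a convex function $u$ is a nonnegative measure.

For $p\in[1,\infty]$, let $W_p$ be the Wasserstein distance. The speed of the curve $\nu$ in (1), and its length on an interval $I$, are

$$|\dot\nu|_p(t):=\liminf_{t'\to t}\frac{W_p(\nu_t,\nu_{t'})}{|t'-t|},\qquad \mathrm{Len}_p(\nu;I):=\sup_{t_0<\dots<t_N\text{ in }I}\ \sum_{k<N}W_p(\nu_{t_k},\nu_{t_{k+1}}).$$

The length is at least the integral of any measurable lower bound for the speed. Indeed, if the length is finite, arclength is a nondecreasing function whose derivative dominates the speed almost everywhere.

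**Proposition 1.** *Let $d\ge2$, $\phi(x)=|x|^2/2$, $Q=(-1,1)^d$ and $I=[1,4/3]$. Call a probability measure $\mu$ admissible if it has compact support and a bounded density that is bounded below on $Q$ by a positive constant.*

*(a) Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(r)/r^2\to\infty$ as $r\to\infty$. There is $h\in C_c^\infty(\mathbb R^d)$ with the following properties. For every $x\in Q$,*

$$\int_I\Psi\big(|\partial_tF(x,t)|\big)\,dt=\infty, \tag{3}$$

*and $F(x,\cdot)$ is not Hölder continuous on $I$ with any exponent $\alpha>1/2$. For every admissible $\mu$,*

$$\int_I\Psi\big(|\dot\nu|_2(t)\big)\,dt=\infty\qquad\text{and}\qquad\mathrm{Len}_\infty(\nu;I)=\infty. \tag{4}$$

*(b) For every integer $m\ge2$ there is $h\in C_c^m(\mathbb R^d)$ such that $\mathrm{Len}_p(\nu;I)=\infty$ for every $p>m$ and every admissible $\mu$.*

**Remark 1.** The integral in (3) is over the times at which the derivative exists. It already diverges on a union of intervals on each of which $F(x,\cdot)$ is Lipschitz. The interval $I$ has to avoid $0$, since $\phi+th$ is convex for small $|t|$.

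*Proof.*

**1) The test function.** Fix a smooth nondecreasing function $\rho$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Fix a nonnegative $b\in C_c^\infty((0,1))$ equal to $1$ on $[1/3,2/3]$. Set

$$A:=12+4\|\rho'\|_\infty,\qquad \ell_k:=\frac1{(k+3)\log^2(k+3)}\quad(k\ge1).$$

Then $\sum_k\ell_k<1$, and $\ell_{k-1}\le2\ell_k$ for $k\ge2$.

Let $(\theta_k)$ be a positive nonincreasing sequence with $A\sum_k\theta_k\le1/4$, to be chosen at the end. Put

$$\beta_k:=\theta_k\ell_k,\qquad s_k:=1+2\sum_{j<k}\ell_j,\qquad \tau_k:=1-A\sum_{j<k}\theta_j,\qquad \kappa_k:=\sum_{j<k}\beta_j,$$

and $J_k:=[s_k,s_k+\ell_k]$. Define $G,H,K$ on $\mathbb R$ by $G(0)=0$ and

$$G'(s)=-1+A\sum_k\theta_k\,\rho\Big(\frac{s-s_k-\ell_k}{\ell_k}\Big),$$

$$H(s)=A\sum_k\beta_k\,b\Big(\frac{s-s_k}{\ell_k}\Big),\qquad K(s)=\sum_k\beta_k\,\rho\Big(\frac{s-s_k}{\ell_k}\Big).$$

These functions have the following properties.

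- $G$ is convex, with slope $-\tau_k$ on $J_k$.
- $H\ge0$ vanishes outside the interiors of the $J_k$, and equals $A\beta_k$ on the middle third of $J_k$.
- $K$ rises from $\kappa_k$ to $\kappa_{k+1}$ on that middle third, and $0\le K\le1/(4A)$.

Suppose that, for some integer $m\ge2$,

$$\theta_k\ell_k^{1-m}\to0. \tag{5}$$

In each of the series for $G''$, $K'$ and $H$, the terms have disjoint supports. Their derivatives up to orders $m-2$, $m-1$ and $m$, respectively, are $O(\theta_k\ell_k^{1-m})$. The differentiated series therefore converge uniformly, and $G,H,K\in C^m$.

Write $x=(a,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, omitting $z$ if $d=2$. Take $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3,3]^d$. Set

$$h_0(x):=(G+H)(a^2/2)+y\,K(a^2/2),\qquad h:=\chi h_0.$$

Under (5), $h\in C_c^m$.

**2) Two competing minima.** Fix $k\ge2$ and a time $t$ such that $\tau:=1/t$ satisfies

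$$|\tau-\tau_k|\le6\theta_k. \tag{6}$$

Since $A>12$ and $(\theta_k)$ is nonincreasing, these windows for $\tau$ are pairwise disjoint and lie in $(3/4,1)$.

Let $\xi=(0,q,\zeta)$ with $|q|\le3$. Completing the square gives, with $s=a^2/2$,

$$(\phi+th_0)(x)-\langle\xi,x\rangle=\tfrac12\big(y-q+tK(s)\big)^2+\tfrac12|z-\zeta|^2+t\,\Phi(s)-\tfrac12|\xi|^2, \tag{7}$$

where

$$\Phi(s):=\tau s+G(s)+H(s)+\psi(K(s)),\qquad\psi(\kappa):=q\kappa-t\kappa^2/2.$$

Note that $|\psi'|\le4$ on the range of $K$. We claim that $\Phi$ attains its minimum over $[0,\infty)$ in one of the intervals

$$I^-:=[s_k-\ell_{k-1},\,s_k+\ell_k/3],\qquad I^+:=[s_k+2\ell_k/3,\,s_k+2\ell_k].$$

*To the left of $I^-$.* On $J_j$ with $j<k$, we have $\tau-\tau_j\le(6-A)\theta_j$. Hence

$$(\Phi-H)'\le(6-A+4\|\rho'\|_\infty)\theta_j<0.$$

At the other points to the left of $I^-$, we have $K'=0$ and $(\Phi-H)'\le\tau-\tau_{k-1}<0$. The nonnegative function $H$ vanishes at the left endpoint of $I^-$, so no point further left has a smaller value of $\Phi$.

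*To the right of $I^+$.* On $J_j$ with $j>k$, we have $\tau-\tau_j\ge(A-6)\theta_k\ge(A-6)\theta_j$, so $(\Phi-H)'>0$. At the other points, $K'=0$ and $(\Phi-H)'\ge\tau-\tau_{k+1}>0$. Again $H$ vanishes at the endpoint of $I^+$, and the same conclusion holds.

*Between $I^-$ and $I^+$.* Here $\Phi(s)-\Phi(s_k)\ge(-6+A-4)\beta_k>0$. This proves the claim.

The function $K$ equals $\kappa_k$ on $I^-$ and $\kappa_{k+1}$ on $I^+$. With $M_\pm(\tau):=\min_{s\in I^\pm}(\tau s+G(s)+H(s))$, we obtain

$$\min_{s\ge0}\Phi=\min\big\{M_-(\tau)+\psi(\kappa_k),\ M_+(\tau)+\psi(\kappa_{k+1})\big\}. \tag{8}$$

**3) Tracking the tie.** The convex function $\tau_ks+G(s)$ is minimal on all of $J_k$, and $H$ vanishes at both ends of $J_k$. Therefore $M_-(\tau_k)=M_+(\tau_k)$.

The difference quotients of $M_\pm$ lie in $I^\pm$, so those of $M_+-M_-$ lie in $[\ell_k/3,4\ell_k]$. For the times allowed by (6), define

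$$Y_k(t):=\frac{M_-(1/t)-M_+(1/t)}{\beta_k},\qquad q_k(t):=Y_k(t)+t\,\frac{\kappa_k+\kappa_{k+1}}2.$$

For two such times we have $9/16<1/(tt')<1$. It follows that

$$\frac1{6\theta_k}\le\frac{Y_k(t')-Y_k(t)}{t'-t}\le\frac4{\theta_k},\qquad \frac{q_k(t')-q_k(t)}{t'-t}\ge\frac1{6\theta_k}. \tag{9}$$

At the two ends of the window, $Y_k$ has opposite signs and absolute value at least $6\theta_k(\ell_k/3)/\beta_k=2$. So $Y_k$ maps an open interval $T_k\subset I$ onto $(-2,2)$. The intervals $T_k$ are pairwise disjoint.

Let $t\in T_k$, $q=q_k(t)$ and $\zeta\in(-1,1)^{d-2}$. Then $|q|\le3$, and

$$\psi(\kappa_{k+1})-\psi(\kappa_k)=\beta_kY_k(t)=M_-(\tau)-M_+(\tau).$$

The two terms in (8) are thus equal, and $\Phi$ has global minimizers $s_-\in I^-$ and $s_+\in I^+$. Both lie in $[1,3]$. By (7), the affine function

$$L(x):=\langle\xi,x\rangle-\tfrac12|\xi|^2+t\min\Phi$$

lies below $\phi+th_0$ and touches it at the four points

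$$\big(\pm\sqrt{2s_-},\ Y_k(t)+t\beta_k/2,\ \zeta\big),\qquad\big(\pm\sqrt{2s_+},\ Y_k(t)-t\beta_k/2,\ \zeta\big).$$

**4) A moving slab.** Since $\min\Phi\le\Phi(0)=0$, we also have $L\le\phi$. Hence

$$L\le\chi(\phi+th_0)+(1-\chi)\phi=\phi+th.$$

Equality holds at the four points, because they lie in $[-3,3]^d$. So $u_t\ge L$ everywhere, with equality on their convex hull. In particular, $\xi$ is a subgradient of $u_t$ at each point of this hull.

Letting $\zeta$ vary, we find that $(0,q_k(t),z)$ is a subgradient at each point $(a,y,z)$ of the open slab in (10) below. A convex function with a continuous selection of subgradients on an open set is differentiable there. Thus, for $t\in T_k$,

$$F\big((a,y,z),t\big)=(0,q_k(t),z)\qquad\text{if }(a,y,z)\in Q\text{ and }|y-Y_k(t)|<\beta_k/2. \tag{10}$$

Fix $x\in Q$. By (9), the point $x$ lies in the slab during a time interval of length at least $\beta_k\theta_k/4=\ell_k\theta_k^2/4$. On that interval, $F(x,\cdot)$ is Lipschitz and moves in a fixed direction with speed at least $1/(6\theta_k)$. Consequently,

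$$\int_I\Psi(|\partial_tF(x,t)|)\,dt\ge\frac14\sum_{k\ge2}\ell_k\theta_k^2\,\Psi\Big(\frac1{6\theta_k}\Big). \tag{11}$$

**5) The speed of the measures.** Let $\mu$ be admissible, with density at least $c>0$ on $Q$. Let $\bar\nu_t$ be the second coordinate marginal of $\nu_t$.

The interval $T_k':=\{t\in T_k:|Y_k(t)|<1/2\}$ has length at least $\theta_k/4$. By (10), for $t\in T_k'$ the measure $\bar\nu_t$ has an atom of mass at least $c\beta_k$ at $q_k(t)$.

Fix $t\in T_k'$ and let $t'\to t$. Let $V$ be the open interval with center $q_k(t')$ and radius $|q_k(t')-q_k(t)|$. It lies in a shrinking punctured neighborhood of $q_k(t)$, so $\bar\nu_t(V)\to0$.

Any coupling of $\bar\nu_{t'}$ and $\bar\nu_t$ must therefore move a mass of at least $c\beta_k-o(1)$ from $q_k(t')$ to the complement of $V$. Taking a marginal does not increase $W_p$. By (9), with the convention $1/\infty=0$,

$$|\dot\nu|_p\ge\frac{(c\beta_k)^{1/p}}{6\theta_k}\ \text{ on }T_k',\qquad\text{and so}\qquad\mathrm{Len}_p(\nu;I)\ge\frac1{24}\sum_{k\ge2}(c\beta_k)^{1/p}. \tag{12}$$

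**Conclusion.** For (a), choose $(\theta_k)$ as in step 1 and so that

$$\theta_k\le\ell_k^k,\qquad\ell_k\theta_k^2\,\Psi\Big(\frac1{6\theta_k}\Big)\ge1,\qquad\theta_k\,\Psi\Big(\frac{\ell_k}{\sqrt{\theta_k}}\Big)\ge1.$$

For each $k$, these conditions hold as soon as $\theta_k$ is small enough.

The first condition gives (5) for all $m$, so $h\in C_c^\infty$. The second condition and (11) give (3). For large $k$, (12) gives $|\dot\nu|_2\ge\ell_k/\sqrt{\theta_k}$ on $T_k'$, so the third condition gives the first half of (4). The second half is (12) with $p=\infty$.

By step 4, each trajectory from $Q$ moves by at least $\ell_k\theta_k/48$ during some time interval of length $\ell_k\theta_k^2/8$. For $\alpha>1/2$ we have $\ell_k^{1-\alpha}\theta_k^{1-2\alpha}\to\infty$. This rules out Hölder continuity with exponent $\alpha$.

For (b), take $\theta_k=\varepsilon\,\ell_k^{m-1}/\log(k+3)$, with $\varepsilon>0$ so small that $A\sum_k\theta_k\le1/4$. Then (5) holds, and

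$$\beta_k=\frac{\varepsilon}{(k+3)^m\log^{2m+1}(k+3)}.$$

The series in (12) diverges for every $p>m$. ∎

The next proposition shows that the exponent $2$ cannot be reached by such examples. Its proof uses the integration by parts behind the $L^2$ stability estimate of Section 1.1, summed over time by means of concavity in $t$. The underlying mechanism is classical. It is the one that makes the minors of monotone maps locally integrable (Alberti and Ambrosio, 1999).

**Proposition 2.** *Let $d\ge1$, let $\phi$ be convex and let $h\in C_c(\mathbb R^d)$. Then $t\mapsto F(\cdot,t)$ is locally absolutely continuous with values in $L^2_{\rm loc}(\mathbb R^d)$, and the following bounds hold.*

*(a) Let $I$ be a compact interval and let $\eta\in C_c^1(\mathbb R^d)$ be nonnegative. Let $\Lambda<\infty$ bound $|F|$ on $\operatorname{supp}\eta\times I$. Then*

$$\int_I\int\eta\,|\partial_tF|^2\,dx\,dt\le\Lambda\,(\max h-\min h)\,\|\nabla\eta\|_{L^1}.$$

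*(b) If $h\ge0$, then*

$$\mathcal E(h):=\int_0^\infty\!\!\int_{\mathbb R^d}|\partial_tF|^2\,dx\,dt\le\int h\,d\Delta\phi. \tag{13}$$

**Remark 2.** By Fubini's theorem, almost every trajectory belongs to $H^1_{\rm loc}(\mathbb R)$. This is the counterpart of (3).

Now let $\mu$ have bounded density and compact support. Since $W_2(\nu_t,\nu_s)\le\|F(\cdot,t)-F(\cdot,s)\|_{L^2(\mu)}$, the curve $\nu$ is locally absolutely continuous in $W_2$, with $|\dot\nu|_2\in L^2_{\rm loc}$. In particular, its $W_p$ length is locally finite for $p\le2$. Such a curve solves a continuity equation $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$ with $\|v_t\|_{L^2(\nu_t)}\le|\dot\nu|_2(t)$ for almost every $t$ (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1).

*Proof.* Biconjugation preserves order and commutes with adding constants. So for $s<t$,

$$(t-s)\min h\le u_t-u_s\le(t-s)\max h.$$

In particular, the convex functions $u_t$ with $t\in I$ are locally uniformly bounded, and a finite $\Lambda$ exists.

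The map $t\mapsto u_t(x)$ is concave. Indeed, for $\lambda\in[0,1]$, the function $\lambda u_s+(1-\lambda)u_t$ is a convex minorant of $\phi+(\lambda s+(1-\lambda)t)h$.

Given $t_0<\dots<t_N$, set $\sigma_k:=(u_{t_{k+1}}-u_{t_k})/(t_{k+1}-t_k)$. Then

$$\max h\ge\sigma_0\ge\dots\ge\sigma_{N-1}\ge\min h.$$

Consider the sum

$$\Sigma:=\sum_{k=0}^{N-1}\int\eta\,\frac{|\nabla u_{t_{k+1}}-\nabla u_{t_k}|^2}{t_{k+1}-t_k}=\sum_{k=0}^{N-1}\int\eta\,\big\langle\nabla\sigma_k,\nabla u_{t_{k+1}}-\nabla u_{t_k}\big\rangle. \tag{14}$$

We use the criterion of F. Riesz. A curve in a Hilbert space is locally absolutely continuous with square integrable derivative if and only if these sums are bounded over all partitions. Their supremum is then the integral of the squared norm of the derivative. So it suffices to bound $\Sigma$.

**1) The local bound.** If $g\ge0$ is locally Lipschitz and $t\in I$, then

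$$\int\eta\,\langle\nabla g,\nabla u_t\rangle=-\int\eta g\,d\Delta u_t-\int g\,\langle\nabla\eta,\nabla u_t\rangle\le\Lambda\int g\,|\nabla\eta|.$$

Introduce the constants $\sigma_{-1}:=\max h$ and $\sigma_N:=\min h$. Summation by parts gives

$$\Sigma=\sum_{k=0}^N\int\eta\,\big\langle\nabla(\sigma_{k-1}-\sigma_k),\nabla u_{t_k}\big\rangle\le\Lambda\sum_{k=0}^N\int(\sigma_{k-1}-\sigma_k)\,|\nabla\eta|.$$

The last sum telescopes, which proves (a).

**2) The global bound.** Let $h\ge0$, and take $\eta=1$, $t_0=0$ and $\sigma_N=0$. For $t\ge0$ we have $\phi\le u_t\le\phi+th$. Hence $0\le\sigma_k\le h$, and every $\sigma_k$ has compact support. Summing by parts with $u_{t_k}-\phi$ in place of $u_{t_k}$, we get

$$\Sigma=\sum_{k=1}^N\int(\sigma_{k-1}-\sigma_k)\,d(\Delta\phi-\Delta u_{t_k})\le\int\sigma_0\,d\Delta\phi\le\int h\,d\Delta\phi.\qquad∎$$

Our second construction shows that (13) is saturated arbitrarily close to any nonnegative test function.

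**Proposition 3.** *Let $d\ge1$, let $\phi$ be strictly convex, and let $O\subset\mathbb R^d$ be nonempty, bounded and open. Let $X$ be the complete metric space of continuous functions $h\ge0$ vanishing outside $O$, with the uniform distance. Then*

$$\Big\{h\in X:\ \mathcal E(h)=\int h\,d\Delta\phi\Big\}$$

*is a dense $G_\delta$ subset of $X$. Moreover, every $h\in X$ is a uniform limit of nonnegative functions $h_n\in C_c^\infty(O)$ with $\mathcal E(h_n)\to\int h\,d\Delta\phi$.*

**Remark 3.** Equality can fail for individual $h$. Let $d\ge2$, $\phi=|x|^2/2$, $g=\max(\phi,|x_1|+1/2)$ and $h=g-\phi$. For $t\in[0,1]$ we have $u_t=\phi+th$.

For $t\ge1$ we have $u_t=g$. Indeed, each point of $\{h>0\}$ lies on a segment orthogonal to the first axis, with endpoints in $\{h=0\}$, along which $g$ is constant. Thus

$$\mathcal E(h)=\int|\nabla h|^2=\int h\,d\Delta\phi-\int h\,d\Delta g.$$

The last integral is positive because of the crease of $g$ along $x_1=0$.

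*Proof.*

**1) Reduction to an approximation.** For fixed nonnegative times and $\eta=1$, the sum (14) is continuous in $h\in X$. This follows from three facts: biconjugation is $1$-Lipschitz in the uniform norm, $u_t=\phi$ outside $O$, and uniform convergence of convex functions implies $L^2_{\rm loc}$ convergence of their gradients.

So $\mathcal E$ is lower semicontinuous, and the sets $X_n:=\{h:\int h\,d\Delta\phi-\mathcal E(h)<1/n\}$ are open. Nonnegative functions in $C_c^\infty(O)$ are dense in $X$. By (13) and Baire's theorem, both assertions follow once each $X_n$ is shown to be dense.

Fix a nonzero $h\ge0$ in $C_c^\infty(O)$. It suffices to construct $h_\delta\in X$ such that

$$h_\delta\to h,\qquad\liminf_{\delta\to0}\mathcal E(h_\delta)\ge\int h\,d\Delta\phi. \tag{15}$$

Let $S=\operatorname{supp}h$, and let $S_r$ denote its closed $r$-neighborhood. Fix $r>0$ with $S_{2r}\subset O$ and an open ball $B\supset\overline O$. Fix $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $S_{2r}$.

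For $0<\ell\le r$, let $\gamma(\ell)$ be the minimum of $\frac{\phi(x)+\phi(y)}2-\phi(\frac{x+y}2)$ over $x,y\in\overline B$ with $|x-y|=\ell$. Strict convexity gives $\gamma(\ell)>0$. For any affine function $L$,

$$0\le L-\phi\le\varepsilon\ \text{ on a segment of length }\ell\text{ in }\overline B\quad\Longrightarrow\quad\gamma(\ell)\le\varepsilon. \tag{16}$$

**2) An envelope built from points in general position.** For small $\delta>0$, choose a finite set $P$ with two properties. Any $d+1$ of its points are affinely independent, and each $x\in\overline B$ is a convex combination of points of $P$ within distance $\delta$ of $x$. A small generic perturbation of a fine grid has both properties.

For $x\in\operatorname{conv}P$ and $t\ge0$, set

$$U_t(x):=\min\Big\{\sum_{p\in P}\lambda_p(\phi+th)(p):\ \lambda_p\ge0,\ \sum_p\lambda_p=1,\ \sum_p\lambda_pp=x\Big\}. \tag{17}$$

Then $U_t\ge\phi$, and $U_t$ is nondecreasing in $t$.

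We recall the description of such a lower hull, known as a regular subdivision (De Loera, Rambau and Santos, 2010, Chapter 2). The set $\operatorname{conv}P$ is divided into finitely many $d$-dimensional *cells*. On each cell, $U_t$ equals an affine function $L$ with $L\le\phi+th$ on $P$. The cell is the convex hull of the points of $P$ where equality holds.

If $x$ lies in a cell, every optimal $\lambda$ in (17) is carried by that cell. Call the facets of the cells *walls*. The measure $\Delta U_t$ on $B$ is carried by the walls. We need two facts about the dependence on $t$.

*(i) There are finitely many times, independent of $x$, between and after which $t\mapsto U_t(x)$ is affine.*

For each set $T$ of $d+1$ points of $P$, let $L_{T,t}$ be the affine interpolant of $\phi+th$ on $T$. It is affine in $t$. The times at which $L_{T,t}\le\phi+th$ on $P$ form a closed interval, possibly empty. During this interval, $U_t=L_{T,t}$ on $\operatorname{conv}T$. At each time, these simplices cover $\operatorname{conv}P$, by Carathéodory's theorem. The endpoints of the finitely many intervals are the required times.

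*(ii) If $t>0$ and $x$ lies on a wall of $U_t$, then $s\mapsto U_s(x)$ is differentiable at $s=t$.*

An optimal $\lambda$ at $(x,t)$ is carried by the cell, and hence by the wall, which is a face containing $x$. By general position, the wall contains exactly $d$ points of $P$, and they are affinely independent. So the optimal $\lambda$ is unique.

Now $U_s(x)$ is the minimum of finitely many affine functions of $s$, one for each vertex of the polytope of admissible $\lambda$. Only one of them is active at $s=t$. This proves (ii).

**3) The cells are small at early times.** Put $t_0:=\sqrt\delta$. As $\delta\to0$, both $U_0$ and $U_{t_0}$ converge to $\phi$ uniformly on $\overline B$. By (16), the largest diameter of a cell of $U_0$ or $U_{t_0}$ that meets $S_r$ tends to $0$.

For small $\delta$, a cell of $U_0$ containing a point $x\notin S_r$ is therefore disjoint from $S$. An optimal $\lambda$ at $(x,0)$ then charges only zeros of $h$. Hence

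$$U_t=U_0\quad\text{on }\overline B\setminus S_r,\qquad\text{for all }t\ge0. \tag{18}$$

By convexity, $U_t\le\max_{\partial B}U_0\le C$ on $\overline B$, with $C$ independent of $t$ and $\delta$.

**4) An exact energy identity.** Choose $t_0<t_1<\dots<t_N$ containing all the times in (i) that exceed $t_0$. On $B$, let $\sigma_k$ be the time derivative of $U_t$ on $(t_k,t_{k+1})$, and let $\sigma_N$ be its derivative after $t_N$.

Since $U_t$ stays bounded, $\sigma_N=0$. By (18), the Lipschitz functions $\sigma_k$ are supported in $S_r$. Summation and integration by parts give

$$\Sigma_\delta:=\sum_{k=0}^{N-1}\int_{S_r}\frac{|\nabla U_{t_{k+1}}-\nabla U_{t_k}|^2}{t_{k+1}-t_k}=\int\sigma_0\,d\Delta U_{t_0}-\sum_{k=1}^N\int(\sigma_{k-1}-\sigma_k)\,d\Delta U_{t_k}.$$

By (ii), $\sigma_{k-1}=\sigma_k$ on the walls of $U_{t_k}$. The last sum therefore vanishes, and

$$\Sigma_\delta=\int\sigma_0\,d\Delta U_{t_0}.$$

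We have $\sigma_0(x)=\sum_p\lambda_ph(p)$ for some $\lambda$ that is optimal at $(x,t_0)$. By step 3, $\sigma_0\to h$ uniformly on $B$.

The masses $\Delta U_{t_0}(S_r)\le\int U_{t_0}\Delta\chi\,dx$ are bounded. Also, $\int h\,d\Delta U_{t_0}=\int U_{t_0}\Delta h\,dx$ tends to $\int h\,d\Delta\phi$. Thus

$$\Sigma_\delta\to\int h\,d\Delta\phi. \tag{19}$$

**5) Realizing $U_t$ as a biconjugate.** Let $t\ge t_0$ and $x\in S_r$. Let $L$ be the affine function of a cell of $U_t$ containing $x$. Since $L\le C$ on $\overline B$ and $L(x)\ge\phi(x)$, the slope of $L$ is bounded independently of $x$, $t$ and $\delta$.

Compare each point of $S_{2r}$ with a nearest point of $P$, where $L\le\phi+th$. This gives a constant $C_0$, independent of $x,t,\delta$, such that

$$L\le\phi+th+C_0(1+t)\operatorname{dist}(\cdot,P)\qquad\text{on }S_{2r}, \tag{20}$$

$$L\le\phi+C_0\delta\qquad\text{on the layer }\{r\le\operatorname{dist}(\cdot,S)\le2r\}. \tag{21}$$

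For (21) we take $\delta<r$, so that $h$ vanishes at the nearest point.

We claim that $L\le\phi$ outside $S_{2r}$ when $\delta$ is small. Suppose that $L(y)>\phi(y)$ for some $y\notin S_{2r}$. By convexity, $L\ge\phi$ on the segment $[x,y]$. This segment contains a piece of length $r$ inside the layer. Then (16) and (21) give $\gamma(r)\le C_0\delta$, which is false for small $\delta$.

Now define

$$h_\delta:=h+C_0(1+\delta^{-1/2})\,\chi\,\operatorname{dist}(\cdot,P).$$

Then $h_\delta\in X$ and $\|h_\delta-h\|_\infty\le C_0(\delta+\sqrt\delta)$.

Since $t\ge\sqrt\delta$, inequality (20) and the claim give $L\le\phi+th_\delta$ on $\mathbb R^d$. Hence $(\phi+th_\delta)^{**}(x)\ge L(x)=U_t(x)$. The reverse inequality follows from (17), because $h_\delta=h$ on $P$.

**Conclusion.** We have $(\phi+th_\delta)^{**}=U_t$ on $S_r$ for all $t\ge t_0$. Therefore $\mathcal E(h_\delta)\ge\Sigma_\delta$, and (19) gives (15). ∎

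## 3 Summary of the constructions

This section is informal, and the proofs do not depend on it.

In Proposition 1, the convex envelope switches from one pair of contact points to the next. The small tilt $yK$ makes the switching time depend slightly on $y$, so the switch crosses the cube as a fast front. This is where a second dimension is needed.

The $k$-th front has mass of order $\theta_k\ell_k$, speed of order $1/\theta_k$ and lifetime of order $\theta_k$. Its kinetic energy is therefore of order $\ell_k$, whatever $\theta_k$ is. Decreasing $\theta_k$ makes $h$ smoother and the front faster at the same energy cost.

Propositions 2 and 3 both come from the formal identity

$$\frac d{dt}\int\partial_tu\,\Delta u=-\int|\nabla\partial_tu|^2+\int\partial_t^2u\,\Delta u.$$

The last term is nonpositive, because $u$ is convex in $x$ and concave in $t$. Dropping it gives (13). When the contact points form a finite set in general position, $\partial_t^2u$ lives inside the cells and $\Delta u$ lives on the walls. The term then vanishes.

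## 4 Conclusion

For $d\ge2$, the constant velocity in (2) gives way after time $t_x$ to a velocity that is locally square integrable. No higher integrability holds in general, even for a quadratic potential and a smooth test function. For $\mu$ with bounded density and compact support, the curve $\nu_t$ has locally finite $W_p$ length when $p\le2$. For every $p>2$, this can fail with $h\in C_c^2$.

Our examples concern times away from $0$, and the genericity in Proposition 3 refers to the uniform norm. For $m\ge3$, we do not claim that the range $p>m$ in Proposition 1(b) is optimal. In particular, we leave open whether $\phi=|x|^2/2$ and $h\in C_c^\infty$ can produce infinite $W_p$ length in finite time for some finite $p$.
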